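\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\Sp}{\mathbb S}
\newcommand{\cl}{\mathrm{cone}\,L}
\newcommand{\cm}{\mathrm{cone}\,M}
\newcommand{\gph}{\mathrm{graph}\,}
\newcommand{\ER}{\exists\mathbb R}
\newcommand{\AR}{\forall\mathbb R}
\newcommand{\AER}{\forall\exists\mathbb R}

\title[Openness at rate two and at higher rates]{Characterizations of openness at rate two for smooth mappings, and the complexity of higher rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

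\begin{abstract}
We give a necessary and sufficient condition for a $C^2$ mapping between finite dimensional spaces to be open at rate two (square-root metrically regular) around a point: the scalarized second derivative must be indefinite on certain limits of approximate kernels. There is a version in Hilbert spaces. There is also a directional version, for neighborhoods of the given output directions, for sums of a $C^2$ mapping and a mapping with closed convex graph. We then show that the rate two is a sharp threshold. For fixed rational $r\geqslant1$, deciding whether a polynomial mapping is open at rate $r$ around the origin takes polynomial time if $r<2$, is $\AR$-complete if $r=2$, and is $\AER$-complete if $r>2$. So, unless $\AR=\AER$, no rate above two has a criterion made of universally quantified polynomial inequalities that can be written down in polynomial time.
\end{abstract}

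\maketitle

\section{Introduction}

The subject of this paper is {\em openness at a given rate}, the property that governs how far the solutions of an equation or inclusion move when its right-hand side is perturbed. General accounts can be found in \cite{Ioffe2017, Mordukhovich2018, Rockafellar1998}.

Consider a closed set-valued mapping $F\colon\R^n\rightrightarrows\R^m$, a point $(\bar x,\bar y)$ of its graph and a number $r\geqslant1$. Borwein and Zhuang \cite{Borwein1988} proved the equivalence of three properties:
\begin{enumerate}[{\rm (i)}]
\item $F$ is open at rate $r$ around $(\bar x,\bar y)$;
\item $F$ is metrically regular of order $1/r$ around $(\bar x,\bar y)$;
\item $F^{-1}$ is pseudo-H\"older with exponent $1/r$ around $(\bar y,\bar x)$.
\end{enumerate}
For $r=1$ they are characterized by the coderivative criterion of Mordukhovich \cite{Mordukhovich1993}. For every $r$ they are characterized by Frankowska's variations \cite{Borwein1988, Frankowska1987, Frankowska2012}, which are, however, defined through the images of balls themselves. Dinh and Pham \cite{Dinh2022} studied both characterizations in the directional setting of \cite{Durea2017}. They asked for a necessary and sufficient coderivative condition for nonlinear openness.

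The question is of interest already for a smooth mapping $f$, whose coderivative at $x$ is the adjoint $Df(x)^*$. At a critical point the best possible rate is two, and second-order conditions for covering have a long history. The two classical ones are Avakov's $2$-regularity along a zero of the second differential \cite{Avakov1990} and the index condition of Agrachev and Sarychev (see \cite[Chapter~20]{Agrachev2004}). Arutyunov and Karamzin \cite{Arutyunov2021} gave conditions for square-root regularity around a point. Recent covering results with a fixed base point are in \cite{Izmailov2026, Roubal2026}. All these conditions are sufficient ones. Coderivative and slope conditions for H\"older regularity are studied in \cite{Huynh2016, Ioffe2013, Yen2008}. We know of no earlier condition on the derivatives of a general $C^2$ mapping that is equivalent to openness at rate two.

We find such a condition and show that it is the last one of its kind, under a standard hypothesis of complexity theory. The results are the following.
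\begin{enumerate}[{\rm (i)}]
\item Let $F$ be the sum of a $C^2$ mapping and a mapping with closed convex graph, and let the input directions form a closed convex cone. A cone of covectors determines exactly the output directions near which $F$ is directionally open at rate two (Theorem~\ref{Thm1}).

\item A $C^2$ mapping $f\colon\R^n\to\R^m$ is open at rate two around $\bar x$ if and only if $\langle y^*,D^2f(\bar x)(\cdot,\cdot)\rangle$ is indefinite on $K$ for every nonzero $y^*\in N$ and every {\em limiting pair} $(K,N)$. Here $K$ and $N$ are limits of approximate kernels of $Df(x)$ and $Df(x)^*$ as $x\to\bar x$. An equivalent inequality at nearby points characterizes the property in Hilbert spaces as well (Theorem~\ref{Thm2}). One consequence is that, for $n=m$, the rate two forces the corank to be even (Corollary~\ref{Cor2}).

\item Fix a rational $r\geqslant1$. Openness of a polynomial mapping at rate $r$ around the origin is decidable in polynomial time for $r<2$, is $\AR$-complete for $r=2$, and is $\AER$-complete for every $r>2$ (Theorem~\ref{Thm3}). The dimensions are part of the input.
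\end{enumerate}

Mordukhovich's criterion for smooth mappings and the criterion in (ii) have the same logical form: for some small constant, certain inequalities hold for {\em all} nearby points, covectors and auxiliary variables. By (iii), a criterion of this form at any rate $r>2$, computable from the mapping in polynomial time, would give $\AR=\AER$ and hence $\ER=\AR$, a real analogue of $\mathrm{NP}=\mathrm{coNP}$ (Corollary~\ref{Cor3}). This does not exclude characterizations by objects, such as variations, whose definition contains a further quantifier.

Several ideas are borrowed. The use of convex hulls of rescaled images in sufficient conditions for openness goes back to Frankowska \cite{Frankowska1990}, and Theorem~\ref{Thm1} rests on the same principle. The drop-shaped constraint in its proof is in the spirit of \cite{Clarke1994}. The proof of Theorem~\ref{Thm2} combines Levenberg--Marquardt steps with steps of negative curvature. The closest hardness results that we know concern local minima \cite{Ahmadi2022, Murty1987} and other properties of semialgebraic sets and mappings \cite{Burgisser2009, Schaefer2024}.

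Section~\ref{Prelim} contains the definitions and the facts from complexity theory that we need. The theorems are stated and proved in Section~\ref{Main}.

\section{Preliminaries}\label{Prelim}

We write $\B(x,t)$ and $\overline\B(x,t)$ for open and closed balls, $\Sp^{n-1}$ for the unit sphere of $\R^n$, and $\cl:=\{tu: t\geqslant0,\ u\in L\}$. For a real number $a$, put $a^\pm:=\max\{\pm a,0\}$. A quadratic form is {\em indefinite} on a subspace if it takes both positive and negative values there.

When a $C^2$ mapping $f$ and a point $\bar x$ are given, we put
$$q(h):=\tfrac12D^2f(\bar x)(h,h).$$
By Taylor's formula, for each $\omega>0$ we have
\begin{equation}\label{Taylor}
\|f(x+h)-f(x)-Df(x)h-q(h)\|\leqslant\omega\|h\|^2
\end{equation}
whenever $\|x-\bar x\|$ and $\|h\|$ are small enough.

\subsection{Directional openness}

\begin{definition}[see \cite{Dinh2022}]
Let $F\colon\R^n\rightrightarrows\R^m$, let $(\bar x,\bar y)\in\gph F$, and let $L\subset\Sp^{n-1}$ and $M\subset\Sp^{m-1}$ be nonempty. We call $F$ {\em directionally open at rate $r$ around $(\bar x,\bar y)$ with respect to $L$ and $M$} if, for some $c>0$, the inclusion
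$$\B(y,ct^r)\cap[y+\cm]\subset F\big(\B(x,t)\cap[x+\cl]\big)$$
holds for all $(x,y,t)$ near $(\bar x,\bar y,0)$ with $y\in F(x)$ and $t>0$. When $L$ and $M$ are the whole spheres, $F$ is {\em open at rate $r$} around $(\bar x,\bar y)$.
\end{definition}

The last notion makes sense in Hilbert spaces too. For single-valued mappings we omit $\bar y$.

\subsection{Limits of linearizations}\label{SubLin}

Let $F=f+\Gamma$, where $f\colon\R^n\to\R^m$ is of class $C^2$ and $\Gamma\colon\R^n\rightrightarrows\R^m$ has a closed convex graph. This covers the constraint systems $f(x)\in y+D$, $x\in C$, with $C$ and $D$ closed and convex. Fix $\bar z=(\bar x,\bar y)\in\gph F$ and a nonempty closed set $L\subset\Sp^{n-1}$ such that $\cl$ is convex.

For $z=(x,y)\in\gph F$ and $t>0$, let $A_t(z)$ be the set of pairs $(h,w)\in\cl\times\R^m$ such that
$$y+t^2w\in f(x)+tDf(x)h+\Gamma(x+th).$$
It is closed and convex, and it contains the origin. For $h\in\cl$,
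\begin{equation}\label{lin}
(h,w)\in A_t(z)\iff y+t^2\big(w+q_{x,t}(h)\big)\in F(x+th),
\end{equation}
where $q_{x,t}(h):=t^{-2}\big(f(x+th)-f(x)-tDf(x)h\big)$. By \eqref{Taylor}, $q_{x,t}\to q$ uniformly on bounded sets as $(x,t)\to(\bar x,0)$.

Limits of sets are taken in the sense of Painlev\'e and Kuratowski. The closed sets containing the origin form a compact metrizable space for this convergence \cite[Chapter~4]{Rockafellar1998}.

\begin{definition}
Let $\mathcal A$ be the family of all limits of sequences $A_{t_k}(z_k)$ with $z_k\to\bar z$ in $\gph F$ and $t_k\to0^+$. The {\em cone of abnormal covectors}, denoted by $\mathcal N$, consists of the $y^*\in\R^m$ for which some $\Lambda\in\mathcal A$ satisfies
\begin{equation}\label{abn}
\langle y^*,w+q(h)\rangle\geqslant0\quad\text{for all }(h,w)\in\Lambda.
\end{equation}
\end{definition}

\begin{remark}\label{RemA}
(i) The family $\mathcal A$ is a cluster set, so it is compact. It follows that $\mathcal N$ is closed.

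(ii) If $\Lambda\in\mathcal A$ and $s>0$, then $\Lambda^s:=\{(h,w):(sh,s^2w)\in\Lambda\}$ belongs to $\mathcal A$. To see this, replace $t_k$ by $st_k$.

(iii) Each $\Lambda\in\mathcal A$ is convex and contains the origin. Applying \eqref{abn} to $(sh,sw)$ and letting $s\to0^+$ gives $\langle y^*,w\rangle\geqslant0$ on $\Lambda$. Thus $y^*$ lies in the kernel of the coderivative, at the origin, of the mapping with graph $\Lambda$.
\end{remark}

\subsection{Limiting pairs}

Let $f\colon\R^n\to\R^m$ be of class $C^2$. Denote by $\sigma_1(x)\geqslant\dots\geqslant\sigma_m(x)\geqslant0$ the singular values of $Df(x)^*$, and set $\sigma_0(x):=1$. There is an orthonormal basis $u_1,\dots,u_m$ of $\R^m$ such that $Df(x)^*u_i=\sigma_i(x)e_i$, where the vectors $e_i$ with $\sigma_i(x)>0$ are orthonormal. If $\sigma_j(x)>0$, put
$$K_j(x):=\{e_1,\dots,e_j\}^\perp\subset\R^n,\qquad N_j(x):=\{u_1,\dots,u_j\}^\perp\subset\R^m.$$
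These spaces do not depend on the choice of the basis when $j=0$ or $\sigma_{j+1}(x)<\sigma_j(x)$.

\begin{definition}
A pair of subspaces $(K,N)$ is a {\em limiting pair of $f$ at $\bar x$} if there are $j\in\{0,\dots,m-1\}$ and $x_k\to\bar x$ such that $\sigma_j(x_k)>0$ and
$$\frac{\sigma_{j+1}(x_k)}{\sigma_j(x_k)}\to0,\qquad K_j(x_k)\to K,\qquad N_j(x_k)\to N.$$
\end{definition}

\begin{remark}\label{RemB}
Put $\bar K:=\ker Df(\bar x)$ and $\bar N:=\ker Df(\bar x)^*$. In the definition, $\sigma_{j+1}(x_k)\to0$. Hence $K\subset\bar K$ and $N\subset\bar N$, and both inclusions have codimension $j-\operatorname{rank}Df(\bar x)$. If $\bar N\ne\{0\}$, the constant sequence shows that $(\bar K,\bar N)$ is a limiting pair.
\end{remark}

\subsection{Complexity classes over the reals}

We work in the Turing model. A polynomial is given by the list of its monomials, with rational coefficients in binary and exponents in unary. The classes $\ER$, $\AR$ and $\AER$ consist of the problems that reduce in polynomial time to deciding sentences of the forms
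$$\exists\xi\ \Psi(\xi),\qquad\forall\xi\ \Psi(\xi),\qquad\forall\xi\,\exists\eta\ \Psi(\xi,\eta),$$
respectively. Here $\xi$ and $\eta$ are tuples of real variables, and $\Psi$ is a Boolean combination of polynomial equations and inequalities. We use the following theorem of Schaefer and \v Stefankovi\v c.

\begin{proposition}[see \cite{Schaefer2024}]\label{SS}
For polynomials $P$ with integer coefficients and degree at most a suitable absolute constant, deciding the sentence
\begin{equation}\label{sentence}
\forall\xi\in[-1,1]^{d_1}\ \ \exists\eta\in[-1,1]^{d_2}\quad P(\xi,\eta)=0
\end{equation}
is $\AER$-complete. The same problem with $d_1=0$ is $\ER$-complete.
\end{proposition}

The next fact is standard; compare \cite{Burgisser2009}.

\begin{lemma}\label{small}
The problem of deciding whether a formula $\psi(\epsilon)$ holds for all sufficiently small $\epsilon>0$ is in $\AR$ for formulas $\forall\xi\,\Psi(\epsilon,\xi)$. It is in $\AER$ for formulas $\forall\xi\,\exists\eta\,\Psi(\epsilon,\xi,\eta)$.
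\end{lemma}

\begin{proof}
By quantifier elimination with a fixed number of blocks \cite[Theorem~14.16]{Basu2006}, $\psi$ is equivalent to a quantifier-free formula whose polynomials in $\epsilon$ have integer coefficients of bit size at most $2^l$. Here $l$ is polynomial in the length of $\psi$. By Cauchy's bound on roots, the truth value of $\psi$ is constant on $(0,\epsilon_{l+2}]$, where $\epsilon_0=1/2$ and $\epsilon_{i+1}=\epsilon_i^2$. Add $\epsilon_0,\dots,\epsilon_{l+2}$ to the universal block, take these equations as premises, and test $\psi(\epsilon_{l+2})$.
\end{proof}

\section{Main results}\label{Main}

\subsection{Directional openness at rate two}

\begin{theorem}\label{Thm1}
Let $F=f+\Gamma$, $\bar z$ and $L$ be as in Subsection~\ref{SubLin}, and let $M\subset\Sp^{m-1}$ be nonempty and closed. The following are equivalent:
\begin{enumerate}[{\rm (i)}]
\item $F$ is directionally open at rate two around $\bar z$ with respect to $L$ and some neighborhood of $M$ in $\Sp^{m-1}$.
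\item $\langle y^*,v\rangle>0$ for all $y^*\in\mathcal N\setminus\{0\}$ and all $v\in M$.
\end{enumerate}
In particular, if $L=\Sp^{n-1}$, then $F$ is open at rate two around $\bar z$ if and only if $\mathcal N=\{0\}$.
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii). Let $M'$ be the neighborhood and $2c$ the constant given by (i). Let $y^*\neq0$ satisfy \eqref{abn} with $\Lambda=\lim A_{t_k}(x_k,y_k)$, and take $v'\in M'$. For large $k$ there is $h_k\in\cl$ with $\|h_k\|\leqslant1$ and $y_k+ct_k^2v'\in F(x_k+t_kh_k)$. If $h$ is a cluster point of $(h_k)$, then $(h,cv'-q(h))\in\Lambda$ by \eqref{lin}. Hence $\langle y^*,v'\rangle\geqslant0$. Since $y^*\ne0$ and $M$ lies in the interior of $\mathrm{cone}\,M'$, we obtain (ii).

(ii) $\Rightarrow$ (i). Fix $v\in M$. Since $\mathcal N$ is a closed cone, there is $\theta\in(0,1)$ such that
\begin{equation}\label{pos}
\langle y^*,p\rangle>0\quad\text{for all }y^*\in\mathcal N\setminus\{0\},\ p\in\overline\B(v,\theta).
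\end{equation}
We claim that some $\epsilon>0$ has the following property. If $(x_0,y_0)\in\gph F\cap\B(\bar z,\epsilon)$, $0<\tau_0<\epsilon^4$ and $\|y'-y_0-\tau_0v\|\leqslant\theta\tau_0$, then $y'\in F(x)$ for some $x\in x_0+\cl$ with $\|x-x_0\|\leqslant\sqrt{\tau_0}/\epsilon$. The claim gives directional openness at rate two with respect to $L$ and $\Sp^{m-1}\cap\B(v,\theta)$. Statement (i) then follows from the compactness of $M$.

Suppose that the claim fails for $\epsilon=1/k$, $k=1,2,\dots$. For each $k$ take data $x_0,y_0,\tau_0,y'$ that violate it. Minimize $\sqrt\tau+\|x-x_0\|/k$ over the closed set of triples $(x,y,\tau)$ satisfying
\begin{equation}\label{adm}
y\in F(x),\quad x\in x_0+\cl,\quad\tau\geqslant0,\quad\|y'-y-\tau v\|\leqslant\theta\tau.
\end{equation}
The triple $(x_0,y_0,\tau_0)$ is admissible and the sublevel sets are compact, so there is a minimizer $(x_k,y_k,\tau_k)$. It satisfies $\tau_k\leqslant\tau_0$ and $\|x_k-x_0\|\leqslant k\sqrt{\tau_0}<1/k$. We have $\tau_k>0$, since otherwise $y'\in F(x_k)$. Moreover $(x_k,y_k)\to\bar z$ and $t_k:=\sqrt{\tau_k}\to0$.

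Put $p_k:=(y'-y_k)/\tau_k$. The function $s\mapsto\|p_k-sv\|^2-\theta^2s^2$ is nonpositive at $1$, and it is positive on $[0,1)$ by minimality. So it vanishes at $1$ and has a nonpositive derivative there. This means that
$$\|p_k-v\|=\theta\qquad\text{and}\qquad\langle v-p_k,p_k\rangle\leqslant0.$$
Pass to a subsequence such that $p_k\to p$ and $A_{t_k}(x_k,y_k)\to\Lambda\in\mathcal A$. Then $y^*:=v-p$ has norm $\theta$ and $\langle y^*,p\rangle\leqslant0$. We show that $y^*\in\mathcal N$, which contradicts \eqref{pos}.

Let $(h,w)\in\Lambda$ and $W:=w+q(h)$. By \eqref{lin} there are $h_k\to h$ in $\cl$ and $W_k\to W$ with $y_k+\tau_kW_k\in F(x_k+t_kh_k)$. Assume that $\|p-W-v\|<\theta$. Then there is $s\in(0,1)$ such that $\|p_k-W_k-sv\|\leqslant\theta s$ for large $k$. Since $\cl$ is convex, the triple
$$(x_k+t_kh_k,\ y_k+\tau_kW_k,\ s\tau_k)$$
satisfies \eqref{adm}. Minimality gives $1\leqslant\sqrt s+\|h_k\|/k$, which is false for large $k$. Therefore $\|y^*+W\|\geqslant\|y^*\|$, that is, $2\langle y^*,W\rangle+\|W\|^2\geqslant0$.

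By homogeneity, for every $s>0$ and every $(h,w)\in\Lambda^s$ we get
$$2\langle y^*,w+q(h)\rangle+s^2\|w+q(h)\|^2\geqslant0.$$
So \eqref{abn} holds on any cluster point of the sets $\Lambda^s$ as $s\to0^+$. Such a cluster point belongs to $\mathcal A$ by Remark~\ref{RemA}. Thus $y^*\in\mathcal N$.
\end{proof}

\subsection{Openness at rate two and coderivatives}

For equations, the criterion can be expressed by linear algebra.

\begin{theorem}\label{Thm2}
Let $f\colon\R^n\to\R^m$ be of class $C^2$ and let $\bar x\in\R^n$. The following are equivalent:
\begin{enumerate}[{\rm (i)}]
\item $f$ is open at rate two around $\bar x$.
\item For every limiting pair $(K,N)$ of $f$ at $\bar x$ and every $y^*\in N\setminus\{0\}$, the form $\langle y^*,q(\cdot)\rangle$ is indefinite on $K$.
\item There is $\epsilon>0$ with the following property. Whenever
$$\|x-\bar x\|<\epsilon,\quad0<t<\epsilon,\quad\|y^*\|=1,\quad\|Df(x)^*y^*\|\leqslant\epsilon t,$$
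some unit vector $h$ satisfies
$$\langle y^*,q(h)\rangle+t^{-2}\|Df(x)h\|^2<-\epsilon.$$
\end{enumerate}
Statements {\rm (i)} and {\rm (iii)} are also equivalent for $C^2$ mappings between real Hilbert spaces.
\end{theorem}

We first compute the cone $\mathcal N$.

\begin{lemma}\label{pairs}
Let $\Gamma\equiv\{0\}$ and $L=\Sp^{n-1}$. A nonzero vector $y^*$ belongs to $\mathcal N$ if and only if there is a limiting pair $(K,N)$ such that $y^*\in N$ and $\langle y^*,q(\cdot)\rangle\geqslant0$ on $K$.
\end{lemma}

\begin{proof}
Here $A_t(x,f(x))$ is the graph of $t^{-1}Df(x)$, so every $\Lambda\in\mathcal A$ is a linear subspace.

Let $y^*\ne0$ satisfy \eqref{abn}, where $\Lambda$ is the limit along $(x_k,t_k)$. We may assume that $\sigma_i(x_k)/t_k\to\mu_i\in[0,+\infty]$ for $1\leqslant i\leqslant m$. Let $j$ be the number of nonzero $\mu_i$. We may also assume that the singular vectors with $i\leqslant j$ converge to vectors $u_i$ and $e_i$. Then $(e_i/\mu_i,u_i)\in\Lambda$ for $i\leqslant j$. Remark~\ref{RemA}(iii) and the linearity of $\Lambda$ give
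$$y^*\in N:=\{u_1,\dots,u_j\}^\perp.$$
In particular $j<m$. Since $\sigma_{j+1}(x_k)/\sigma_j(x_k)\to0$, the space $K:=\{e_1,\dots,e_j\}^\perp$ forms a limiting pair with $N$. The norm of $Df(x_k)$ on $K_j(x_k)$ is $o(t_k)$, so $K\times\{0\}\subset\Lambda$. Now \eqref{abn} shows that $\langle y^*,q(\cdot)\rangle\geqslant0$ on $K$.

Conversely, let $(K,N)$ be given by $j$ and $(x_k)$. Choose $t_k>0$ with
$$\sigma_{j+1}(x_k)/t_k\to0\qquad\text{and}\qquad t_k/\sigma_j(x_k)\to0.$$
Then $t_k\to0$. On the graph of $t_k^{-1}Df(x_k)$ we have $t_k\langle w,u_i\rangle=\sigma_i(x_k)\langle h,e_i\rangle$ for all $i$, with the singular vectors taken at $x_k$. Hence any cluster point $\Lambda$ of these graphs lies in $K\times N^\perp$. So \eqref{abn} holds if $y^*\in N$ and $\langle y^*,q(\cdot)\rangle\geqslant0$ on $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm2}]
The equivalence of (i) and (ii) follows from Theorem~\ref{Thm1} and Lemma~\ref{pairs}, since $N$ is symmetric. For the other implications we work in Hilbert spaces. Write $A:=Df(x)$, and fix $b\geqslant1$ such that $\|q(h)\|\leqslant b\|h\|^2$ for all $h$.

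(i) $\Rightarrow$ (iii). There is $c>0$ such that, for $x$ near $\bar x$, small $s>0$ and $\|y^*\|=1$, the equation
$$f(x+g)=f(x)-cs^2y^*$$
has a solution with $\|g\|\leqslant s$. Choose $\theta\in(0,1]$ with $\theta^2(2c+b)^2\leqslant c/4$. Let $x,t,y^*$ be as in (iii), with $\epsilon\leqslant c\theta/8$ small, and take $s=\theta t$. By \eqref{Taylor} with $\omega=c/4$,
$$\|Ag\|\leqslant(2c+b)s^2,\qquad\langle y^*,q(g)\rangle\leqslant-cs^2+\epsilon ts+\tfrac c4s^2\leqslant-\tfrac{5c}8s^2.$$
Hence $\langle y^*,q(g)\rangle+t^{-2}\|Ag\|^2\leqslant-\frac{3c}8s^2$. So $g\neq0$, and $h:=g/\|g\|$ is the required vector.

(iii) $\Rightarrow$ (i). We may assume that $\epsilon\leqslant1$. Put
$$\eta:=\frac\epsilon{4b},\qquad\beta:=\frac{\eta^2}{8b},\qquad\omega:=\frac\epsilon8.$$
We claim that there is $\gamma<1$ with the following property. If $x$ is near $\bar x$ and $t:=\|f(x)-y\|^{1/2}$ is small and positive, then
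\begin{equation}\label{step}
\|f(x+g)-y\|\leqslant\gamma^2t^2\quad\text{for some $g$ with }\|g\|\leqslant t.
\end{equation}
Iterating \eqref{step} gives a Cauchy sequence that stays near $\bar x$. Its limit $x'$ satisfies $f(x')=y$ and $\|x'-x\|\leqslant t/(1-\gamma)$, which proves (i).

To prove the claim, put $u:=(f(x)-y)/t^2$, a unit vector. Let $g_0$ minimize $\|u+Ag\|^2+t^2\|g\|^2$, and put $z:=u+Ag_0$. Then $A^*z=-t^2g_0$, and therefore
\begin{equation}\label{LM}
1=\|z-Ag_0\|^2=\|z\|^2+2t^2\|g_0\|^2+\|Ag_0\|^2.
\end{equation}

{\em Case 1: $\|z\|^2<1-\eta^2$.} Take $g:=\beta t^2g_0$, so that $\|g\|\leqslant\beta t$. By \eqref{Taylor},
$$t^{-2}\|f(x+g)-y\|\leqslant\|(1-\beta)u+\beta z\|+2b\beta^2\leqslant1-\tfrac14\beta\eta^2.$$

{\em Case 2: $\|z\|^2\geqslant1-\eta^2$.} By \eqref{LM}, $\|z-u\|\leqslant\eta$ and $\|A^*z\|\leqslant\eta t$. So $y^*:=z/\|z\|$ satisfies $\|y^*-u\|\leqslant2\eta$ and $\|A^*y^*\|\leqslant2\eta t\leqslant\epsilon t$. Let $h$ be given by (iii), with its sign chosen so that $\langle u,Ah\rangle\leqslant0$. Then
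$$\langle u,q(h)\rangle+t^{-2}\|Ah\|^2\leqslant-\epsilon+2\eta b=-\epsilon/2,$$
and consequently
$$\big\|u+\beta t^{-1}Ah+\beta^2q(h)\big\|^2\leqslant1-\epsilon\beta^2+2b^2\beta^4\leqslant1-\tfrac12\epsilon\beta^2.$$
For $g:=\beta th$, estimate \eqref{Taylor} now gives
$$t^{-2}\|f(x+g)-y\|\leqslant1-\tfrac14\epsilon\beta^2+\omega\beta^2=1-\tfrac18\epsilon\beta^2.$$
This proves \eqref{step} in both cases.
\end{proof}

In the next two corollaries, $f\colon\R^n\to\R^m$ is of class $C^2$, the spaces $\bar K$ and $\bar N$ are those of Remark~\ref{RemB}, and $d:=\dim\bar N\geqslant1$ is the corank.

\begin{corollary}\label{Cor1}
Suppose that $\sigma_{m-d+1}(x)\leqslant C\sigma_m(x)$ for some $C>0$ and all $x$ near $\bar x$. Then $f$ is open at rate two around $\bar x$ if and only if $\langle y^*,q(\cdot)\rangle$ is indefinite on $\bar K$ for every nonzero $y^*\in\bar N$.
\end{corollary}

\begin{proof}
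The only limiting pair is $(\bar K,\bar N)$.
\end{proof}

\begin{remark}
By Remark~\ref{RemB}, the space $K$ of a limiting pair has codimension at most $d-1$ in $\bar K$. So Theorem~\ref{Thm2}(ii) holds under the classical index condition, which asks that $\langle y^*,q(\cdot)\rangle$ have negative index at least $d$ on $\bar K$ for every nonzero $y^*\in\bar N$.

That condition is not necessary. Consider the Hopf mapping
$$\mathbb C^2\to\mathbb C\times\R,\qquad(z,w)\mapsto(2z\bar w,|z|^2-|w|^2).$$
Its three singular values coincide and its nonzero scalarizations have signature $(2,2)$. By Corollary~\ref{Cor1} it is open at rate two around the origin. Yet its indices are smaller than $d=3$, and its second differential has no nontrivial zero.
\end{remark}

\begin{corollary}\label{Cor2}
Let $n=m$, and let $\bar q\colon\bar K\to\bar N$ be the orthogonal projection of $q|_{\bar K}$ onto $\bar N$.
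\begin{enumerate}[{\rm (i)}]
\item If $f$ is open at rate two around $\bar x$, then $d$ is even and $\bar q(h)\ne0$ for $h\ne0$.
\item Let $d=2$. Then $f$ is open at rate two around $\bar x$ if and only if $\bar q$ is the complex square in suitable linear coordinates on $\bar K$ and $\bar N$, and $\sigma_{n-1}\leqslant C\sigma_n$ near $\bar x$ for some $C>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Let $h_0\in\bar K$ and $v\in\bar N$. Since $f$ is open at rate two, for small $t>0$ there is $h_t$ with
$$f(\bar x+th_t)=f(\bar x+th_0)+t^2v,\qquad\|h_t-h_0\|\leqslant C'\|v\|^{1/2},$$
where $C'$ depends only on $f$ and $\bar x$. Let $h$ be a cluster point of $h_t$ as $t\to0^+$. Expanding both sides to first order gives $h\in\bar K$. Projecting onto $\bar N$ and expanding to second order gives $\bar q(h)=\bar q(h_0)+v$.

Thus $\bar q$ is an open polynomial mapping between spaces of dimension $d$. By the theorem of Gamboa and Ronga \cite{Gamboa1996}, its fibers are finite and its Jacobian determinant does not change sign. By Sard's theorem, this determinant is not identically zero. It is homogeneous of degree $d$, so $d$ is even. Finally, $\bar q^{-1}(0)$ is a finite cone, so it is $\{0\}$.

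(ii) If the inequality fails for every $C$, there is a limiting pair with $j=n-1$. Then $K$ is a line, and no form is indefinite on it. If the inequality holds, we apply Corollary~\ref{Cor1}. It remains to note that a plane of quadratic forms on $\R^2$ has only indefinite nonzero elements exactly when it is the annihilator of a definite symmetric tensor. In suitable coordinates this is the plane of traceless forms, which is spanned by the two components of the complex square.
\end{proof}

\begin{remark}
By Corollary~\ref{Cor2}(ii), the mapping $(z,s)\mapsto(z^2,s)$ on $\mathbb C\times\R$ is open at rate two around the origin, while $(z,s)\mapsto(z^2+s^k\bar z,s)$ is not, for any $k\geqslant1$. So no finite jet at $\bar x$ can replace the limiting pairs.
\end{remark}

\subsection{Openness at higher rates}

For a fixed $r\geqslant1$, let $\mathrm{OPEN}(r)$ be the following problem: given $n$, $m$ and a polynomial mapping $f\colon\R^n\to\R^m$ with $f(0)=0$, decide whether $f$ is open at rate $r$ around the origin.

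\begin{theorem}\label{Thm3}
The following assertions hold:
\begin{enumerate}[{\rm (i)}]
\item For $1\leqslant r<2$, the problem $\mathrm{OPEN}(r)$ is solvable in polynomial time.
\item The problem $\mathrm{OPEN}(2)$ is $\AR$-complete.
\item For every real $r>2$, the problem $\mathrm{OPEN}(r)$ is $\AER$-hard, even for mappings whose degree is bounded in terms of $r$ alone. If $r$ is rational, it is $\AER$-complete.
\end{enumerate}
\end{theorem}

Both hardness proofs use one construction. Its data are polynomials $g_1(p,v),\dots,g_J(p,v)$, a polynomial mapping $\ell(p,v)$ and a polynomial $\rho(p)\geqslant0$, all vanishing at the origin. Here $p$ and $v$ are vector variables. Introduce a real variable $a$ and a vector variable $\zeta$, and put
$$g_{J+1}:=\rho a-a^2,\qquad g_{J+2}:=-\rho a-a^2,\qquad g_0:=\langle\zeta,\ell(p,v)\rangle-a^2.$$
With further real variables $w_0,\dots,w_{J+2}$ and $z_1,\dots,z_{J+2}$, define
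\begin{equation}\label{gadget}
\begin{gathered}
f(p,v,\zeta,a,w,z):=(p,Y_0,Y_1,\dots,Y_{J+2}),\\
Y_0:=g_0+w_0^2+\sum_{j=1}^{J+2}z_j^2,\qquad Y_j:=g_j+w_j^2-z_j^2\quad(j\geqslant1).
\end{gathered}
\end{equation}
The variable $a$ makes $f$ open at rate two at scales larger than $\rho(p)$. At smaller scales, openness will depend on the data.

Fix $r\geqslant2$ and constants $c,C>0$. A {\em descent path of size $t$} from $(p,v,\zeta,a)$ is a continuous path starting at this point such that:
\begin{enumerate}[{\rm (a)}]
\item it keeps $p$ fixed and stays within distance $2t$ of its starting point;
\item along it, the increments $\Delta g_j$ satisfy $|\Delta g_j|\leqslant Ct^2$ for all $j\geqslant1$;
\item at its end, $\Delta g_j\leqslant0$ for all $j\geqslant1$, and $\Delta g_0\leqslant-ct^r$.
\end{enumerate}

\begin{lemma}\label{LemG}
Let $f$ be given by \eqref{gadget}.
\begin{enumerate}[{\rm (i)}]
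\item Suppose that, for some $c,C>0$, there is a descent path of size $t$ from every point $(p,v,\zeta,a)$ near the origin, for every $t\in(0,\rho(p))$. Then $f$ is open at rate $r$ around the origin.
\item If $f(p,v,\zeta,a,w,z)=(p,-\tau,0,\dots,0)$ and $|a|\leqslant\rho(p)/2$, then
$$-\tau\geqslant\langle\zeta,\ell(p,v)\rangle+\sum_{j=1}^Jg_j(p,v)^+.$$
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume that $c\leqslant1$ and $C\geqslant2$. Descent paths then exist also for $\rho(p)\leqslant t\leqslant1$. Indeed, move $a$ away from zero until $a^2$ has increased by $t^2$. Along this path $|\Delta a|\leqslant t$, and only $g_0$, $g_{J+1}$ and $g_{J+2}$ change. The last two increments are at most $2t^2$ in absolute value. At the end they are at most $\rho t-t^2\leqslant0$, while $\Delta g_0=-t^2$.

Let $x$ be near the origin and $y$ near $f(x)$. We look for $x'$ with $f(x')=y$ and $\|x'-x\|=O(\|y-f(x)\|^{1/r})$. Replacing the $p$-component of $x$ by that of $y$ changes $x$ and $f(x)$ by $O(\|y-f(x)\|)$. So we may assume that $y-f(x)=(0,\eta)$ with $\eta=(\eta_0,\dots,\eta_{J+2})\neq0$.

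Define $t$ by $ct^r=(J+4)\|\eta\|$, and follow a descent path of size $t$. Along it, choose $w'$ and $z'$ continuously, with the signs of $w$ and $z$, so that $w_0'^2=w_0^2+\|\eta\|$ and
$$w_j'^2=w_j^2+(\eta_j-\Delta g_j)^+,\qquad z_j'^2=z_j^2+(\eta_j-\Delta g_j)^-\qquad(j\geqslant1).$$
By (b) and the inequality $r\geqslant2$, the vector $(w',z')$ stays within distance $O(t)$ of $(w,z)$. Along the whole path, $\Delta Y_j=\eta_j$ for $j\geqslant1$, and
$$\Delta Y_0=\Delta g_0+\|\eta\|+\sum_{j=1}^{J+2}(\eta_j-\Delta g_j)^-.$$
At the start, $\Delta Y_0\geqslant\|\eta\|\geqslant\eta_0$. At the end, (c) gives
$$\Delta Y_0\leqslant-ct^r+(J+3)\|\eta\|=-\|\eta\|\leqslant\eta_0.$$
The intermediate value theorem provides $x'$.

(ii) For $j\geqslant1$, the equation $Y_j=0$ implies $z_j^2\geqslant g_j^+$. In particular,
$$z_{J+1}^2+z_{J+2}^2\geqslant\rho|a|-a^2\geqslant a^2.$$
Substitute these inequalities in $Y_0=-\tau$.
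\end{proof}

\begin{lemma}\label{LemQ}
From a sentence \eqref{sentence} one can compute in polynomial time polynomials $Q_i(s,u,v)$, where $s\in\R$ and $u\in\R^{d_1}$, with the following properties. They have degree at most four and are quadratic forms in $v$. Moreover:
\begin{enumerate}[{\rm (i)}]
\item If \eqref{sentence} is true, then for every $(s,u)$ the forms $Q_i(s,u,\cdot)$ have a common zero of norm one.
\item If \eqref{sentence} is false, then there are $\bar u$ and $\kappa>0$ such that
$$\max_i|Q_i(s,s\bar u,v)|\geqslant2\kappa s^2\|v\|^2\quad\text{for all $v$ and all }s\in(0,1].$$
\end{enumerate}
When $d_1=0$, the forms do not depend on $s$.
\end{lemma}

\begin{proof}
Introduce variables $v_1,v_2,\dots$ for the coordinates of $\xi$ (these come first), for those of $\eta$, and for the partial products needed to compute the monomials of $P$. The equation $P=0$ becomes a system of equations of degree at most two. For each of these variables, add a new variable $v_i'$ and the equation $v_i^2+v_i'^2=1$. Homogenize all the equations to degree two with a variable $v_0$. The nonzero real solutions have $v_0\neq0$. After division by $v_0$, they project exactly onto the zeros of $P$ in the cube.

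Finally, add the forms
$$(s^2+u_i^2)v_iv_0-2su_iv_0^2,\qquad i=1,\dots,d_1.$$
The $i$th of these vanishes identically if $s=u_i=0$. Otherwise it prescribes the value $\xi_i=2su_i/(s^2+u_i^2)\in[-1,1]$. This proves (i).

If $\xi$ is a counterexample to \eqref{sentence}, choose $\bar u$ with $2\bar u_i/(1+\bar u_i^2)=\xi_i$ for all $i$. Then the forms $Q_i(1,\bar u,\cdot)$ have no common nontrivial zero. Each $Q_i(s,s\bar u,\cdot)$ equals $Q_i(1,\bar u,\cdot)$ or $s^2Q_i(1,\bar u,\cdot)$. So (ii) follows from the compactness of the unit sphere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm3}]
(i) If $Df(0)$ is onto, then $f$ is open at rate one, hence at every rate $r\geqslant1$. Otherwise, $\langle y^*,f(x)\rangle=O(\|x\|^2)$ for some $y^*\ne0$, which excludes all rates $r<2$. So it suffices to compute a rank.

(ii) If Theorem~\ref{Thm2}(iii) holds for some $\epsilon$, it holds for all smaller ones. Its conclusion says that the quadratic form
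$$h\mapsto t^2\big(\langle y^*,q(h)\rangle+\epsilon\|h\|^2\big)+\|Df(x)h\|^2$$
is not positive semidefinite. Equivalently, its matrix differs from $B^*B$ for every $n\times n$ matrix $B$. This is a universal formula in $(x,t,y^*,B)$, so $\mathrm{OPEN}(2)\in\AR$ by Lemma~\ref{small}.

For hardness, take a sentence \eqref{sentence} with $d_1=0$, and let $Q$ be the quadratic mapping whose components are given by Lemma~\ref{LemQ}. Use \eqref{gadget} with no variable $v$ and with
$$J=0,\qquad\ell(p):=Q(p),\qquad\rho(p):=\|p\|^2.$$
If the sentence is false, then $\|Q(p)\|\geqslant\kappa\rho(p)$ for some $\kappa>0$. For $t<\rho(p)$, moving $\zeta$ a distance $t$ in the direction $-Q(p)$ decreases $g_0$ by at least $\kappa t^2$ and changes no other $g_j$. By Lemma~\ref{LemG}(i), $f$ is open at rate two around the origin.

If the sentence is true, then $Q(p)=0$ for arbitrarily small $p\ne0$. By Lemma~\ref{LemG}(ii), the ball of radius $\rho(p)/2$ about $(p,0)$ contains no preimage of $(p,-\tau,0,\dots,0)$ for any $\tau>0$. Since $f(p,0)=(p,0)$, the mapping $f$ is not open at rate two around the origin. So $\mathrm{OPEN}(2)$ is $\AR$-hard by Proposition~\ref{SS}.

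(iii) Choose a positive integer $\beta$ with $\beta(r-2)\geqslant6$, and put $\alpha:=\lfloor\beta(r-2)\rfloor-2$. Then $\alpha\geqslant4$ and
\begin{equation}\label{exp}
\alpha+2\leqslant\beta(r-2)<2\alpha-1.
\end{equation}
Given a sentence \eqref{sentence}, take the forms $Q_i$ of Lemma~\ref{LemQ}. Use \eqref{gadget} with $p=(s,u)$,
$$\ell:=s^{2\alpha}v,\qquad\rho:=s^{2\beta},\qquad\{g_1,\dots,g_J\}:=\{\pm Q_i-s^4\|v\|^2\}.$$
The mapping $f$ is computed in polynomial time, and its degree is bounded in terms of $r$. We show that $f$ is open at rate $r$ around the origin if and only if \eqref{sentence} is true.

{\em Suppose that \eqref{sentence} is true.} Let $\|p\|\leqslant1$ and $0<t<\rho$. By \eqref{exp},
\begin{equation}\label{gain}
t^r\leqslant\rho^{r-2}t^2\leqslant s^{2\alpha+4}t^2.
\end{equation}
Choose $C_0\geqslant1$ such that $\|\nabla_vQ_i(p,v)\|\leqslant C_0\|v\|$ for all $i$, all $v$ and all $\|p\|\leqslant1$. Put $\theta:=1/(4C_0)$. We construct a descent path of size $t$ with $c=\theta$.

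If $\|v\|\geqslant\theta s^4t$, move $\zeta$ a distance $t$ in the direction $-v$. Only $g_0$ changes. It decreases by at least $\theta s^{2\alpha+4}t^2$, which is at least $\theta t^r$ by \eqref{gain}.

If $\|v\|<\theta s^4t$, let $b$ be a common zero of norm one of the forms $Q_i(p,\cdot)$. Choose its sign so that $\langle\zeta,b\rangle\leqslant0$. Follow the path
$$(v+\lambda b,\ \zeta-\lambda b),\qquad0\leqslant\lambda\leqslant t.$$
Since $Q_i(p,b)=0$, along this path we have
$$|\Delta Q_i|=\lambda|\langle\nabla_vQ_i(p,v),b\rangle|\leqslant\tfrac14s^4t^2.$$
Also $\|v\|\leqslant t/4$, so $|\Delta g_j|\leqslant2t^2$ for $j\geqslant1$. At the end of the path, $\|v\|^2$ has increased by at least $t^2/2$. Hence $\Delta g_j\leqslant0$ there for all $j\geqslant1$. Finally, by \eqref{gain},
$$\Delta g_0=s^{2\alpha}\big(t\langle\zeta,b\rangle-t\langle b,v\rangle-t^2\big)\leqslant-\tfrac12s^{2\alpha}t^2\leqslant-\theta t^r.$$
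By Lemma~\ref{LemG}(i), $f$ is open at rate $r$ around the origin.

{\em Suppose that \eqref{sentence} is false.} Take $\bar u$ and $\kappa$ from Lemma~\ref{LemQ}(ii), and let $p=(s,s\bar u)$ with $s>0$ small. Then
$$\max_{1\leqslant j\leqslant J}g_j(p,v)\geqslant\kappa s^2\|v\|^2\quad\text{for all }v.$$
Assume that $f$ is open at rate $r$ around the origin. Then there is $c'>0$, independent of $s$, such that $(p,-c'\rho^r,0,\dots,0)$ has a preimage within distance $\rho/2$ of $(p,0)$. At this preimage, Lemma~\ref{LemG}(ii) gives
$$c'\rho^r\leqslant s^{2\alpha}\rho\|v\|-\kappa s^2\|v\|^2\leqslant\frac{s^{4\alpha-2}\rho^2}{4\kappa}.$$
Thus $4\kappa c's^{2\beta(r-2)}\leqslant s^{4\alpha-2}$ for all small $s>0$. This contradicts \eqref{exp}, and $\AER$-hardness follows from Proposition~\ref{SS}.

It remains to prove membership for rational $r$. The mapping $f$ is open at rate $r$ around the origin if and only if the following holds for all small $\epsilon>0$: for all $x,y$ of norm less than $\epsilon$, there is $x'$ with
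$$f(x')=y\qquad\text{and}\qquad\epsilon\|x'-x\|^r\leqslant\|y-f(x)\|.$$
The inequality becomes polynomial when raised to a fixed even power. So Lemma~\ref{small} applies.
\end{proof}

We can now make precise the statement of the introduction. By a {\em universal criterion at rate $r$} we mean a polynomial-time algorithm that assigns to each instance $f$ of $\mathrm{OPEN}(r)$ a quantifier-free formula $\Psi_f(\epsilon,\xi)$ with the following property: $f$ is open at rate $r$ around the origin if and only if $\forall\xi\,\Psi_f(\epsilon,\xi)$ holds for all sufficiently small $\epsilon>0$.

The tuple $\xi$ may contain polynomially many points, vectors, covectors and matrices. The formula may involve the coderivative of $f$, and its derivatives of any fixed order, at these points. It may also involve ranks, singular values, eigenvalues and indices, because matrix factorizations can be included in $\xi$.

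\begin{corollary}\label{Cor3}
A universal criterion exists at every rate $r\in[1,2]$. If one exists at some rate $r>2$, then $\AR=\AER$, and in particular $\ER=\AR$.
\end{corollary}

\begin{proof}
For $r<2$ the criterion is $\ker Df(0)^*=\{0\}$. For $r=2$ it is Theorem~\ref{Thm2}(iii), written as in the proof of Theorem~\ref{Thm3}(ii). A universal criterion at a rate $r>2$ puts $\mathrm{OPEN}(r)$ in $\AR$ by Lemma~\ref{small}, so $\AER=\AR$ by Theorem~\ref{Thm3}(iii). Then $\ER\subset\AR$, and taking complements gives equality.
\end{proof}

\begin{remark}
The condition of Theorem~\ref{Thm2}(ii) cannot be tested on exact kernels alone, even at all nearby points. Consider \eqref{gadget} with $p\in\R$, no variable $v$, $J=0$, $\rho=p^2$ and $\ell=p^4$. Lemma~\ref{LemG}(ii) gives $\tau\leqslant\rho^3$ on the ball of radius $\rho/2$ about $(p,0)$. So $f$ is not open at rate two around the origin.

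Nevertheless, at every point $x$ near the origin, $\langle y^*,D^2f(x)(\cdot,\cdot)\rangle$ is indefinite on $\ker Df(x)$ for every nonzero $y^*\in\ker Df(x)^*$. If $p\ne0$, the $Y_0$-component of $y^*$ vanishes, so some $Y_j$-component with $j\geqslant1$ does not. Then $w_j=z_j=0$, and the directions of $w_j$ and $z_j$ lie in the kernel and give opposite signs. If $p=0$, the derivative of $(Y_0,Y_1,Y_2)$ in $p$ vanishes. The assertion then follows from Theorem~\ref{Thm2} applied to the restriction of $(Y_0,Y_1,Y_2)$ to $\{p=0\}$, which is open at rate two by the proof of Lemma~\ref{LemG}(i).
\end{remark}

\end{document}
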